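\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\pihat}{{\widehat{\pi}}}
\newcommand{\pistar}{{\pi^\star}}
\newcommand{\rt}{\widetilde{r}}
\newcommand{\ebar}{\overline{\varepsilon}}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{span}}}

\title{A Short Proof of the Span-Based Sample Complexity of\\
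Weakly Communicating and General Average-Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zurek and Chen proved that discounted planning in an empirical model finds an $\varepsilon$-optimal policy for a weakly communicating average-reward Markov decision process (MDP) from $\widetilde O(SA\sH/\varepsilon^2)$ samples. Here $SA$ is the number of state-action pairs and $\sH$ is the span of the optimal bias. We give a short, self-contained proof of this theorem for the same algorithm. The idea is to work with the exponential of the empirical value function. The proof then consists of two elementary lemmas, and its only concentration tool is Markov's inequality. It uses no variance estimate, no sample complexity bound for discounted MDPs, and no average-to-discounted reduction theorem. With $n$ samples per state-action pair and a tuned discount factor, it gives suboptimality at most $4\sqrt{\sH\log(2SA/\delta)/n}$. One further lemma gives their $\widetilde O(SA(\sB+\sH)/\varepsilon^2)$ bound for general MDPs with transient time $\sB$.
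\end{abstract}

\section{Introduction}

In average-reward reinforcement learning, an agent seeks a policy that earns nearly the largest possible long-run reward per step in an unknown Markov decision process (MDP). The cleanest statistical version of this problem gives the agent a generative model \citep{kearns}, which returns independent transitions from any state-action pair, and asks how many transitions are needed.

Zurek and Chen \citep{zc24} answered this question up to logarithmic factors. Their main theorem \citep[Theorem 2]{zc24} says that $\widetilde O(SA\sH/\varepsilon^2)$ samples suffice in a weakly communicating MDP whose optimal bias has span $\sH$. For general MDPs they obtain the same bound with $\sB+\sH$ in place of $\sH$, where $\sB$ bounds the expected time spent in transient states \citep[Theorem 8]{zc24}. Their algorithm is simple: estimate the transition kernel, then solve a discounted problem in the estimated model. Its analyses, including later and sharper ones, are considerably more involved. They bound each one-step error by a standard deviation, control the variances accumulated along a trajectory, deduce a guarantee for the discounted MDP, and convert that into a guarantee on the gain.

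\smallskip
\textbf{Our contributions~~}
We prove both theorems without any of these four steps. Let $v\in[0,1]^{\cS}$ be the optimal value function of the empirical discounted MDP, multiplied by $1-\gamma$. The proof of the main theorem has two parts.
\begin{enumerate}
\item With high probability, the empirical and true kernels satisfy $\pm\Phat v\le\log(Pe^{\pm v})+\frac1n\log\frac{2SA}{\delta}$ (Lemma~\ref{lem:conc}). This follows from Markov's inequality and a comparison of two fixed points.
\item The empirical Bellman equation thereby becomes a drift inequality for $e^{\pm v}$ under the \emph{true} kernel. One sign shows that the learned policy has gain at least about $\min v$. The other shows that $\min v$ is at least about the optimal gain (Lemma~\ref{lem:drift}).
\end{enumerate}
Appendix~\ref{app:wc} contains the entire argument, and Appendix~\ref{app:gen} extends it to general MDPs. We rely only on the textbook facts listed in Section~\ref{sec:setup}. The discounted bounds that \citep{zc24} uses as intermediate results are not needed, and we reprove neither them nor that paper's lower bounds.

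\subsection{Comparison with related work on average-reward MDPs}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Reference & MDP class & Samples per pair & Route\\
\midrule
\citep[Theorem 2]{zc24} & weakly comm. & $O\bigl(\frac{\sH}{\varepsilon^2}\log\frac{SA\sH}{\delta\varepsilon}\bigr)$ & variance bounds, reduction\\
\citep[Theorem 4.2]{zc26} & weakly comm. & $O\bigl(\frac{\sH}{\varepsilon^2}\log\frac{SA}{\delta}\bigr)$ & variance bounds, reduction\\
Our Theorem~\ref{thm:main} & weakly comm. & $32\frac{\sH}{\varepsilon^2}\log\frac{2SA}{\delta}$ & Lemmas~\ref{lem:conc} and~\ref{lem:drift}\\
\midrule
\citep[Theorem 8]{zc24} & general & $O\bigl(\frac{\sB+\sH}{\varepsilon^2}\log\frac{SA(\sB+\sH)}{\delta\varepsilon}\bigr)$ & variance bounds, reduction\\
Our Theorem~\ref{thm:general} & general & $240\frac{\sB+\sH}{\varepsilon^2}\log\frac{4SA}{\delta}$ & Lemmas~\ref{lem:conc}, \ref{lem:drift} and~\ref{lem:transient}\\
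\bottomrule
\end{tabular}
\caption{\textbf{Analyses of discounted empirical planning for average-reward MDPs}, with accuracy $\varepsilon$ and failure probability $\delta$.}
\label{tab}
\end{table}

Table~\ref{tab} lists the closest results. Discounting was introduced into this sample complexity problem by Jin and Sidford \citep{js21}, under a uniform mixing assumption, and the optimal rate in that setting is due to \citep{wbg23}. Wang, Wang and Yang \citep{wwy22} gave a reduction in terms of $\sH$, together with a lower bound of order $SA\sH/\varepsilon^2$.

The proof in \citep{zc24} imports that reduction and the variance-dependent error bounds of \citep{li20}. It then controls the variances through a multistep variance Bellman equation and a self-bounding argument for the learned policy. The general case takes ten more lemmas and a new reduction theorem. Later work removed the need to know $\sH$ \citep{zc25}, and reached the same rate up to logarithms with a model-free algorithm \citep{mf26}. The use of $\min v$ in a lower confidence bound on the gain appears in \citep{zc25}, with a correction that depends on the span of the empirical value function. Our correction does not involve that span, so the proof of the main theorem never has to bound it.

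The closest work, and the simplest earlier proof that we know of, is the Bellman residual bracketing analysis of Zurek and Chen \citep{zc26}. It was the first to obtain the logarithmic factor $\log(SA/\delta)$, which it shows to be optimal for nonadaptive sampling. That proof establishes two Bernstein-type inequalities. An error decomposition turns them into a discounted bound involving the span of the optimal value function, and a reduction then gives suboptimality $802\sqrt{\sH\log(8SA/\delta)/n}$, with a constant that was not optimized. We keep its monotonicity idea, as explained below. The variance analysis, the discounted bound and the reduction are together replaced by Lemma~\ref{lem:drift}.

\subsection{Comparison with related work on discounted MDPs}

Bernstein's inequality combined with the law of total variance has been the standard route to optimal discounted bounds since \citep{azar13}. To handle the dependence between $\Phat$ and its value function, \citep{aky20} introduced a leave-one-out construction with absorbing states and a union bound over a net. The full range of accuracies was covered in \citep{li20} using randomly perturbed rewards, and in \citep{zcplug} without them. The bracketing technique of \citep{zc26} replaces the net by the monotonicity of a scalar Bellman residual.

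Lemma~\ref{lem:conc} is a version of this leave-one-out and monotonicity argument, and we do not claim the principle as new. Its proof is short because our confidence bound, a log-moment generating function, is itself monotone in the value function. It can therefore be inserted directly into a Bellman operator. Such operators are classical in risk-sensitive control \citep{hm72}, and their exponentiated form is used for risk-sensitive learning in \citep{fei21}. A Bellman inequality for cumulant generating functions underlies the Bayesian regret analysis of \citep{od21}. Leaving an exponential moment unexpanded is also familiar from statistical learning \citep{catoni07}. We have not seen these devices used for the present problem.

\section{Problem setup and preliminaries}
\label{sec:setup}

An MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, unknown transition distributions $P_{sa}$ (row vectors), and known rewards $r(s,a)\in[0,1]$. Policies are stationary and, unless stated otherwise, deterministic. A policy $\pi$ determines a transition matrix $P_\pi$, a reward vector $r_\pi$, and a Markov chain $(S_t)$. We write $\E^\pi_s$ for expectation when $S_0=s$. Products, exponentials and inequalities of vectors are entrywise, and a scalar in a vector expression stands for a constant vector. We write $\spn{h}=\max h-\min h$. The facts below are standard; see \citep[Chapters 6, 8--10 and Appendix A]{puterman}.

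\smallskip
\textbf{Discounted reward criterion~~}
For $\gamma\in(0,1)$, the value of $\pi$ is $V^\pi=\sum_{t\ge0}\gamma^tP_\pi^tr_\pi$. The optimal value is the unique solution of $V^\star(s)=\max_a\{r(s,a)+\gamma P_{sa}V^\star\}$, and a policy is optimal exactly when it attains these maxima. Throughout, we put
\[
\kappa:=\frac{1-\gamma}{\gamma}.
\]

\smallskip
\textbf{Average-reward criterion~~}
For a finite stochastic matrix $Q$, the limit $Q^\infty=\lim_N\frac1N\sum_{t<N}Q^t$ exists, is stochastic, and satisfies $Q^\infty Q=QQ^\infty=Q^\infty$. The gain of $\pi$ is $\rho^\pi=P_\pi^\infty r_\pi$, and the optimal gain is $\rho^\star=\max_\pi\rho^\pi$. Fix a Blackwell-optimal policy $\pistar$, that is, one that is discount-optimal for all $\gamma$ close to $1$. Its gain is $\rho^\star$, and its bias $h^\star=\lim_{\gamma\uparrow1}(V^{\pistar}-\frac{\rho^\star}{1-\gamma})$ satisfies
\begin{equation}
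r_\pistar+P_\pistar h^\star=\rho^\star+h^\star. \label{eq:poisson}
\end{equation}
An MDP is weakly communicating if, apart from states that are transient under every policy, each state can be reached from each other state under some policy. The only consequence that we use is that $\rho^\star$ is constant. For general MDPs we use the optimality equations: for all $s,a$,
\begin{equation}
P_{sa}\rho^\star\le\rho^\star(s),\quad\text{and in case of equality,}\quad r(s,a)+P_{sa}h^\star\le\rho^\star(s)+h^\star(s). \label{eq:opt}
\end{equation}

\smallskip
\textbf{Complexity parameters~~}
Let $\sH$ be an upper bound on $\spn{h^\star}$. As in \citep{zc24}, we take $\sH\ge1$. Let $T\ge0$ be the first time at which a given Markov chain is in one of its recurrent states. The transient time parameter $\sB$ is any number with $\E^\pi_sT\le\sB$ for all states $s$ and all deterministic policies $\pi$.

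\section{Main results for weakly communicating MDPs}

We analyze Algorithm~\ref{alg}. It may plan with a reward $\rt$ slightly different from $r$. This option is included only to cover the algorithm of \citep{zc24}; the natural choice is $\rt=r$ and $\xi=0$.

\begin{algorithm}[H]
\caption{Discounted Empirical Planning}\label{alg}
\begin{algorithmic}[1]
\Require Sample size $n$, discount factor $\gamma$, reward $\rt\in[0,1]^{\cS\times\cA}$ with $\Vert\rt-r\Vert_\infty\le\xi$
\State Draw $n$ samples from each $P_{sa}$, independently of one another and of $\rt$
\State Let $\Phat_{sa}$ be the empirical distribution of the samples from $P_{sa}$
\State \Return any deterministic optimal policy $\pihat$ of the discounted MDP $(\Phat,\rt,\gamma)$
\end{algorithmic}
\end{algorithm}

Algorithm 2 of \citep{zc24}, with inputs $\varepsilon$ and $\ebar$, is the special case
\begin{equation}
\gamma=1-\frac{\varepsilon}{12\ebar},\qquad \xi=\frac{\varepsilon}{72},\qquad \rt=\frac{r+Z}{1+\xi},\qquad Z(s,a)\overset{\text{i.i.d.}}{\sim}\mathrm{Unif}(0,\xi). \label{eq:params}
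\end{equation}
We have divided its perturbed reward $r+Z$ by $1+\xi$. This does not change the optimal policy,\footnote{That policy is almost surely unique, hence deterministic. Indeed, if $a$ and another action are both optimal at $s$, then the optimal value equals that of the MDP with the pair $(s,a)$ deleted. Given everything else, this leaves only one possible value for $Z(s,a)$.} and it gives $\rt\in[0,1]^{\cS\times\cA}$ and $|\rt-r|=|Z-\xi r|/(1+\xi)\le\xi$.

Our first result holds for every sample size and every discount factor.

\begin{thm}[Error Bound for Weakly Communicating MDPs]\label{thm:error}
Let the MDP be weakly communicating, let $n\ge1$, and let $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\rho^\star-\rho^\pihat\le 2\kappa\sH+\frac{2\log(2SA/\delta)}{\kappa n}+2\xi .
\]
For $\xi=0$ and $\kappa=\sqrt{\log(2SA/\delta)/(n\sH)}$, the right side equals $4\sqrt{\sH\log(2SA/\delta)/n}$.
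\end{thm}

\begin{proof}[Proof highlights]
Put $\alpha=\log(2SA/\delta)/(\kappa n)+\xi$. Lemma~\ref{lem:conc} and the empirical Bellman equation give
\[
(P_\pihat-I)e^{v}\ge\kappa e^{v}(v-r_\pihat-\alpha).
\]
The left side averages to zero under any stationary distribution of $P_\pihat$. This cancellation does the work usually assigned to the law of total variance. What remains is an average weighted by $e^v$. One might expect to need a bound on the span of $v$ to remove the weight. However, $x\mapsto e^x(x-r-\alpha)$ is increasing for $x\ge\alpha$ whenever $r\le1$, so $v$ can simply be replaced by its minimum. This gives $\rho^\pihat\ge\min v-\alpha$ in every MDP.

The mirror-image inequality holds for $e^{-v}$ under $P_\pistar$. Comparing it with \eqref{eq:poisson} at a single extremal state gives $\min v\ge\rho^\star-\alpha-2\kappa\sH$. The full proof is in Appendix~\ref{app:wc}.
\end{proof}

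Substituting \eqref{eq:params} gives the main theorem.

\begin{thm}[Sample Complexity for Weakly Communicating MDPs]\label{thm:main}
Let the MDP be weakly communicating and let $\varepsilon,\delta\in(0,1)$. Run Algorithm~\ref{alg} with the parameters \eqref{eq:params}, $\ebar=\sH$, and $n\ge32\frac{\sH}{\varepsilon^2}\log\frac{2SA}{\delta}$. Then $\rho^\star-\rho^\pihat\le\varepsilon$ with probability at least $1-\delta$.
\end{thm}

Theorem 2 of \citep{zc24} draws the same conclusion from $n\ge C_1\frac{\sH}{\varepsilon^2}\log\frac{SA\sH}{\delta\varepsilon}$. It follows with $C_1=64$: the case $A=1$ is trivial, and otherwise $\log\frac{2SA}{\delta}\le2\log\frac{SA\sH}{\delta\varepsilon}$.

\section{Main results for general MDPs}

When $\rho^\star$ is not constant, the single number $\min v$ cannot describe the gain from every starting state. It still does so within each recurrent class, and the cost of reaching such a class is governed by $\sB$.

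\begin{thm}[Error Bound and Sample Complexity for General MDPs]\label{thm:general}
Let the MDP be arbitrary, let $n\ge1$, and let $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\rho^\star-\rho^\pihat\le 6\kappa(\sB+\sH)+\frac{7\log(4SA/\delta)}{\kappa n}+7\xi .
\]
For $\varepsilon\in(0,1)$, the parameters \eqref{eq:params} with $\ebar=\sB+\sH$, and $n\ge240\frac{\sB+\sH}{\varepsilon^2}\log\frac{4SA}{\delta}$, the right side is at most $\varepsilon$.
\end{thm}

In the same way as above, this implies \citep[Theorem 8]{zc24} with $C_4=720$.

\begin{proof}[Proof highlights]
We follow \citep{zc24} in separating recurrent from transient states, and in using that $\rho^\star$ is constant on the recurrent classes of every policy. Lemma~\ref{lem:drift} applies to each such class. For transient states we use Lemma~\ref{lem:conc} again, now for $e^{\theta v}$ with $\theta=\pm\kappa\sB$. For small $\theta$ this function is nearly affine in $v$, and its drift is summed over at most $\sB$ steps on average. The full proof is in Appendix~\ref{app:gen}.
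\end{proof}

\section{Conclusion}

The optimal span-based sample complexity follows from an exponential moment bound and a drift inequality for a single Markov chain. The discount factor serves only to define the empirical fixed point, and the argument never estimates a discounted value function of the true MDP. As in \citep{zc24}, tuning the discount factor requires a bound on $\sH$, or on $\sB+\sH$. It would be interesting to know whether the same change of variable shortens variance-based analyses in offline and online reinforcement learning.

\begin{thebibliography}{99}

\bibitem{aky20}
A.~Agarwal, S.~Kakade, and L.~F. Yang.
Model-based reinforcement learning with a generative model is minimax optimal.
In \emph{Conference on Learning Theory}, 2020. arXiv:1906.03804.

\bibitem{azar13}
M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
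\emph{Machine Learning}, 91(3):325--349, 2013.

\bibitem{catoni07}
O.~Catoni.
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem{fei21}
Y.~Fei, Z.~Yang, Y.~Chen, and Z.~Wang.
Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning.
arXiv:2111.03947, 2021.

\bibitem{hm72}
R.~A. Howard and J.~E. Matheson.
Risk-sensitive Markov decision processes.
\emph{Management Science}, 18(7):356--369, 1972.

\bibitem{js21}
Y.~Jin and A.~Sidford.
Towards tight bounds on the sample complexity of average-reward MDPs.
arXiv:2106.07046, 2021.

\bibitem{kearns}
M.~Kearns and S.~Singh.
Finite-sample convergence rates for Q-learning and indirect algorithms.
In \emph{Advances in Neural Information Processing Systems 11}, 1998.

\bibitem{li20}
G.~Li, Y.~Wei, Y.~Chi, Y.~Gu, and Y.~Chen.
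Breaking the sample size barrier in model-based reinforcement learning with a generative model.
In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{od21}
B.~O'Donoghue.
Variational Bayesian reinforcement learning with regret bounds.
arXiv:1807.09647, 2018.

\bibitem{mf26}
\emph{Optimal model-free sample complexity for time-homogeneous MDPs}.
Preprint, arXiv:2612.20059, 2026.

\bibitem{puterman}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem{wwy22}
J.~Wang, M.~Wang, and L.~F. Yang.
Near sample-optimal reduction-based policy learning for average reward MDP.
arXiv:2212.00603, 2022.

\bibitem{wbg23}
S.~Wang, J.~Blanchet, and P.~Glynn.
Optimal sample complexity for average reward Markov decision processes.
arXiv:2310.08833, 2023.

\bibitem{zc24}
M.~Zurek and Y.~Chen.
Span-based optimal sample complexity for weakly communicating and general average reward MDPs.
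arXiv:2403.11477, 2024.

\bibitem{zcplug}
M.~Zurek and Y.~Chen.
The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis.
arXiv:2410.07616, 2024.

\bibitem{zc25}
M.~Zurek and Y.~Chen.
Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL.
arXiv:2502.11238, 2025.

\bibitem{zc26}
M.~Zurek and Y.~Chen.
Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL.
arXiv:2611.19566, 2026.

\end{thebibliography}

\clearpage
\appendix

\section{Proofs for weakly communicating MDPs}
\label{app:wc}

We condition on $\rt$ throughout. Let $\Vhat^\star$ be the optimal value of $(\Phat,\rt,\gamma)$. Then $v:=(1-\gamma)\Vhat^\star$ lies in $[0,1]^\cS$ and is the fixed point of
\[
(\cT u)(s):=\max_a\bigl\{(1-\gamma)\rt(s,a)+\gamma\Phat_{sa}u\bigr\}.
\]
Dividing $v=\cT v$ by $\gamma$ and using $1/\gamma=1+\kappa$ gives
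\begin{equation}
\Phat_\pi v-v\le\kappa(v-\rt_\pi)\quad\text{for every $\pi$, with equality for $\pi=\pihat$.} \label{eq:bellman}
\end{equation}

\subsection{Technical lemmas}

Neither lemma assumes weak communication. The first contains everything we need about the samples.

\begin{lem}\label{lem:conc}
Fix $\theta\in\R$, $\eta>0$ and a pair $(s,a)$. With probability at least $1-e^{-n\eta}$,
\begin{equation}
\theta\Phat_{sa}v\le\log\bigl(P_{sa}e^{\theta v}\bigr)+\eta. \label{eq:conc}
\end{equation}
\end{lem}

\begin{proof}
The case $\theta=0$ is trivial. Otherwise define, for $u\in\R^\cS$,
\[
\Phi(u):=\frac{\log(P_{sa}e^{\theta u})+\eta}{\theta},\qquad d(u):=\Phat_{sa}u-\Phi(u),
\]
so that \eqref{eq:conc} reads $\theta d(v)\le0$. Let $\cT'$ be $\cT$ with the single term $\Phat_{sa}u$ replaced by $\Phi(u)$. For either sign of $\theta$, the map $\Phi$ is nondecreasing and satisfies $\Phi(u+c)=\Phi(u)+c$ for constants $c$. Hence $\cT'$, like $\cT$, is a monotone $\gamma$-contraction in the supremum norm.

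The fixed point $v'$ of $\cT'$ does not depend on the $n$ samples drawn at $(s,a)$. Given all other samples, $\exp(n\theta\Phat_{sa}v')$ is therefore a product of $n$ independent factors, each with mean $P_{sa}e^{\theta v'}$. Thus $\E\, e^{n\theta d(v')}=e^{-n\eta}$. By Markov's inequality, $\theta d(v')\le0$ with probability at least $1-e^{-n\eta}$.

It remains to pass from $v'$ to $v$. If $d(v)\ge0$, then $\cT'v\le\cT v=v$, and iterating $\cT'$ gives $v'\le v$. If $d(v')\ge0$, then $v'=\cT'v'\le\cT v'$, and iterating $\cT$ again gives $v'\le v$. Symmetrically, each of $d(v)\le0$ and $d(v')\le0$ implies $v'\ge v$. So $\theta d(v')\le0<\theta d(v)$ would force $v=v'$, which is absurd. Hence $\theta d(v')\le0$ implies $\theta d(v)\le0$.
\end{proof}

The second lemma is a deterministic statement about one Markov chain.

\begin{lem}\label{lem:drift}
Let $Q$ be a finite stochastic matrix, let $u,f$ be vectors with entries in $[0,1]$, and let $\alpha\ge0$. Suppose that
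\begin{equation}
(Q-I)e^u\ge\kappa e^u(u-f-\alpha). \label{eq:drift}
\end{equation}
\begin{enumerate}
\item[(a)] We have $Q^\infty f\ge\min u-\alpha$.
\item[(b)] If $f+Qh\le c+h$ for a vector $h$ and a scalar $c$, then $\max u\le c+\alpha+2\kappa\spn{h}$.
\end{enumerate}
\end{lem}

\begin{proof}
For a scalar $m$, put $w=e^{u-m}$. Multiply \eqref{eq:drift} by $e^{-m}/\kappa$ and use $w(u-m)=w\log w\ge w-1$ to get
\begin{equation}
(Q-I)\frac w\kappa\ \ge\ (m-\alpha-f)+(w-1)(1-f+m-\alpha). \label{eq:key}
\end{equation}

(a) Take $m=\min u$. We may assume $m\ge\alpha$, because $Q^\infty f\ge0$. Both factors of the last product in \eqref{eq:key} are then nonnegative. Drop this product and apply $Q^\infty$, which annihilates the left side.

(b) Take $m=\max u$. Now $\max w=1$ and $1-f+m-\alpha\le2$, so the last product is at least $-2(1-w)$. Subtracting $(Q-I)h\le c-f$ gives
\[
(Q-I)\Bigl(\frac w\kappa-h\Bigr)\ge m-\alpha-c-2(1-w).
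\]
At a state $s$ that maximizes $w/\kappa-h$, the left side is at most $0$. Comparing $s$ with a state where $w=1$ shows that $1-w(s)\le\kappa\spn{h}$. The claim follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:error} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $\eta=\log(2SA/\delta)/n$ and $\alpha=\eta/\kappa+\xi$. By a union bound, with probability at least $1-\delta$, inequality \eqref{eq:conc} holds for all $(s,a)$ and $\theta=\pm1$. Exponentiating gives $P_{sa}e^{\theta v}\ge e^{\theta v(s)}\exp\bigl(\theta(\Phat_{sa}v-v(s))-\eta\bigr)$. Since $e^x\ge1+x$, every policy $\pi$ satisfies
\begin{equation}
(P_\pi-I)e^{\theta v}\ge e^{\theta v}\bigl(\theta(\Phat_\pi v-v)-\eta\bigr). \label{eq:linear}
\end{equation}
Insert \eqref{eq:bellman} and $|\rt-r|\le\xi$. The choices $(\theta,\pi)=(1,\pihat)$ and $(-1,\pistar)$, the latter multiplied by $e$, give
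\begin{align}
(P_\pihat-I)e^{v}&\ge\kappa e^{v}\bigl(v-r_\pihat-\alpha\bigr), \label{eq:plus}\\
(P_\pistar-I)e^{1-v}&\ge\kappa e^{1-v}\bigl((1-v)-(1-r_\pistar)-\alpha\bigr). \label{eq:minus}
\end{align}
Both have the form \eqref{eq:drift}. Apply Lemma~\ref{lem:drift}(a) to \eqref{eq:plus}. Apply Lemma~\ref{lem:drift}(b) to \eqref{eq:minus} with $h=-h^\star$ and the constant $c=1-\rho^\star$, as \eqref{eq:poisson} permits. The two conclusions are
\[
\rho^\pihat\ge\min v-\alpha\qquad\text{and}\qquad\min v\ge\rho^\star-\alpha-2\kappa\sH .
\]
Together they prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under \eqref{eq:params} with $\ebar\ge1$, we have $\frac{\varepsilon}{12\ebar}\le\kappa\le\frac{\varepsilon}{11\ebar}$. The bound of Theorem~\ref{thm:error} is therefore at most $\bigl(\frac2{11}+\frac{24}{32}+\frac2{72}\bigr)\varepsilon<\varepsilon$.
\end{proof}

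\begin{rem}
Theorem~\ref{thm:error} does not need exact planning. Suppose that $\pi$ is a possibly randomized policy with empirical value $\Vhat^\pi\ge\Vhat^\star-\zeta$. Then $\rt_\pi+\gamma\Phat_\pi\Vhat^\star\ge\Vhat^\pi\ge\Vhat^\star-\zeta$, that is, $\Phat_\pi v-v\ge\kappa(v-\rt_\pi-\zeta)$. Inequality \eqref{eq:linear} extends to randomized policies by averaging over actions. So \eqref{eq:plus} holds for $\pi$ with $\alpha+\zeta$ in place of $\alpha$, and the error bound increases by $\zeta$.
\end{rem}

\section{Proofs for general MDPs}
\label{app:gen}

For a finite Markov chain with transition matrix $Q$ we have $\E_sT<\infty$. Optional stopping then gives, for every vector $w$,
\begin{equation}
\E_sw(S_T)-w(s)=\E_s\sum_{t<T}\bigl((Q-I)w\bigr)(S_t). \label{eq:dynkin}
\end{equation}
In particular $\rho^\pi(s)=\E^\pi_s\rho^\pi(S_T)$, because $P_\pi\rho^\pi=\rho^\pi$. The next lemma carries estimates from recurrent to transient states.

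\begin{lem}\label{lem:transient}
Suppose that $\E_sT\le\sB$ for the chain $Q$. Let $\theta=\kappa\sB$ and $\eta>0$, and let $u\in[0,1]^\cS$ satisfy $(Q-I)e^{\theta u}\ge-(\theta\kappa+\eta)e^{\theta u}$. Then
\[
u(s)\le\E_su(S_T)+2\kappa\sB+\eta/\kappa .
\]
\end{lem}

\begin{proof}
If $\sB=0$, then $T=0$ and there is nothing to prove. Otherwise put $w=e^{\theta(u-1)}\le1$, so that $(Q-I)w\ge-(\theta\kappa+\eta)$. Since $0\le e^x-1-x\le x^2/2$ for $x\le0$, the vector $w-\theta u$ has span at most $\theta^2/2$. By \eqref{eq:dynkin},
\[
\theta\bigl(u(s)-\E_su(S_T)\bigr)\le w(s)-\E_sw(S_T)+\frac{\theta^2}2\le\sB(\theta\kappa+\eta)+\frac{\theta^2}2 .
\]
Divide by $\theta=\kappa\sB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Let $\eta=\log(4SA/\delta)/n$ and $\alpha=\eta/\kappa+\xi$, and abbreviate
\[
\Delta_\sH=2\kappa\sH+\alpha,\qquad\Delta_\sB=2\kappa\sB+\alpha .
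\]
With probability at least $1-\delta$, inequality \eqref{eq:conc} holds for all $(s,a)$ and all $\theta\in\{\pm1,\pm\kappa\sB\}$. As before, this gives \eqref{eq:linear} for these $\theta$, and hence \eqref{eq:plus} and \eqref{eq:minus}. These two inequalities may be restricted to any recurrent class of the corresponding chain, since such a class is closed.

By \eqref{eq:bellman}, we have $\Phat_\pihat v-v\ge-\kappa$ and $\Phat_\pistar v-v\le\kappa$. So \eqref{eq:linear} with $\theta=\pm\kappa\sB$ shows that Lemma~\ref{lem:transient} applies to $(Q,u)=(P_\pihat,v)$ and to $(P_\pistar,1-v)$. For all $s$, it gives
\begin{equation}
\E^\pihat_sv(S_T)\ge v(s)-\Delta_\sB\qquad\text{and}\qquad v(s)\ge\E^\pistar_sv(S_T)-\Delta_\sB . \label{eq:transfer}
\end{equation}

\emph{A lower bound on $v$.}
Let $C$ be a recurrent class of any policy $\pi$. Then $\rho^\star$ is constant on $C$. Indeed, $P_\pi\rho^\star\le\rho^\star$ by \eqref{eq:opt}, so the states that minimize $\rho^\star$ within $C$ form a closed set, which must be all of $C$.

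On each recurrent class of $\pistar$ we can therefore apply Lemma~\ref{lem:drift}(b) to \eqref{eq:minus} exactly as before, obtaining $v\ge\rho^\star-\Delta_\sH$ there. By \eqref{eq:transfer} and $\E^\pistar_s\rho^\star(S_T)=\rho^\star(s)$,
\begin{equation}
v\ge\rho^\star-\Delta_\sH-\Delta_\sB\quad\text{on all of }\cS. \label{eq:lower}
\end{equation}

\emph{Recurrent states of $\pihat$.}
Let $C$ be a recurrent class of $P_\pihat$, and let $c$ be the value of $\rho^\star$ on $C$. On $C$ we have $P_\pihat\rho^\star=\rho^\star$, so $r_\pihat+P_\pihat h^\star\le c+h^\star$ by \eqref{eq:opt}. Lemma~\ref{lem:drift}(b), applied to \eqref{eq:plus} on $C$, gives $\max_Cv\le c+\Delta_\sH$. Combining this with Lemma~\ref{lem:drift}(a) and \eqref{eq:lower}, we find that on $C$,
\[
\rho^\pihat\ \ge\ \min_Cv-\alpha\ \ge\ c-\Delta_\sH-\Delta_\sB-\alpha\ \ge\ v-2\Delta_\sH-\Delta_\sB-\alpha .
\]

\emph{All states.}
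Evaluate the last bound at $S_T$, and then use \eqref{eq:transfer} and \eqref{eq:lower}:
\[
\rho^\pihat(s)=\E^\pihat_s\rho^\pihat(S_T)\ \ge\ v(s)-2\Delta_\sH-2\Delta_\sB-\alpha\ \ge\ \rho^\star(s)-3\Delta_\sH-3\Delta_\sB-\alpha .
\]
The total loss is $6\kappa(\sB+\sH)+7\alpha$, which is the stated error bound. Under \eqref{eq:params} with $\ebar=\sB+\sH$ and the stated sample size, it is at most $\bigl(\frac6{11}+\frac{84}{240}+\frac7{72}\bigr)\varepsilon<\varepsilon$.
\end{proof}

\end{document}
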